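# WHEN REPEATING DATA REPLACES CLIPPING: THE RELIABILITY FRONTIER OF MULTI-EPOCH NONCONVEX SGD UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When gradient noise has only a bounded $\alpha$-th moment, $\alpha\in(1,2)$, unclipped nonconvex SGD is polynomially slower than clipped SGD under every deterministic learning-rate schedule. The known lower bounds give SGD a fresh sample at each step. We show that this freshness is itself an obstacle. Even when new samples are free, SGD can be polynomially faster on the population risk by running many epochs on a small dataset.

For smooth losses in fixed dimension, constant-step unclipped SGD with data reuse improves the average squared gradient norm from $T^{-(\alpha-1)/\alpha}$ to $T^{-2(\alpha-1)/(3\alpha-2)}$, the rate of clipping. We prove a matching lower bound over all deterministic learning rates and all data-independent sample orders, including the dependence on the failure probability. For a broader class of losses on $\mathbb R^d$, the minimax rate at fixed confidence is
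$$\widetilde\Theta\Big(\big(\min\{d,\sqrt T\}^{(2-\alpha)/\alpha}/T\big)^{\frac{2(\alpha-1)}{3\alpha-2}}\Big).$$
In this class, the polynomial advantage of reuse ends at $d\approx\sqrt T$ for every tail index.

## 1 INTRODUCTION

Heavy-tailed gradient noise is a leading explanation for the usefulness of gradient clipping (Zhang et al., 2020). The supporting theory compares algorithms that draw an independent sample at every iteration. Training, however, often visits each example many times. Repetition is usually viewed as a concession to limited data. This paper shows that it can also supply the acceleration attributed to clipping.

### 1.1 THE RELIABILITY QUESTION WHEN SAMPLES MAY BE REUSED

**Known Limits and the Missing Degree of Freedom.** Write
$$\mathcal E_T:=\frac1T\sum_{t<T}\|\nabla f(w^t)\|^2 .$$
Anonymous (2026) proves that the best $(1-\delta)$-quantile of $\mathcal E_T$ attainable by SGD with deterministic learning rates is of order $\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha}$. That work interprets the rate as a limitation of the SGD update. Its optimization ranges over learning rates, but a user also decides which sample enters each update.

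Table 1: Rates for the squared gradient norm at fixed confidence.

| Reference | Method | Samples | Additional condition | Rate |
|---|---|---|---|---|
| Nguyen et al. (2023) | Clipped SGD | Fresh | None | $\widetilde{\mathcal O}(T^{-\frac{2(\alpha-1)}{3\alpha-2}})$ |
| Fatkhullin et al. (2025); Liu (2026) | SGD | Fresh | None | $\mathcal O(T^{-\frac{\alpha-1}{\alpha}})$ |
| Anonymous (2026) | SGD | Fresh | None | $\Theta(T^{-\frac{\alpha-1}{\alpha}})$ |
| **This paper** | **SGD** | **Reused** | Smooth losses, fixed $d$ | $\Theta(T^{-\frac{2(\alpha-1)}{3\alpha-2}})$ |

The fresh-sample lower bound persists for smooth losses in dimension one (Proposition 1). The gain in the last row therefore comes from reuse and cannot be obtained from the additional condition alone.

> With unlimited data, but only $T$ unclipped single-sample updates, what is the best guarantee obtainable by choosing both the learning rates and the order of the samples?

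### 1.2 Contributions

- **The rate of clipping from repetition.** Uniform sampling from a dataset of the right size, with a constant learning rate, attains the clipped rate in $T$. The guarantee concerns the population gradient on an unbounded domain.
- **A lower bound for every data schedule.** It covers arbitrary random orders, including reshuffling and replay buffers. It determines the joint dependence on $(T,\delta,d)$ up to a logarithm, and up to constants for smooth losses in fixed dimension.
- **The limits of repetition.** Polynomially many epochs are necessary for the optimal rate. No data schedule removes the polynomial dependence on $1/\delta$. In high dimension, reuse gains at most a logarithm, even for smooth losses.

**Notation.** Throughout, $\alpha\in(1,2)$ and $q:=\alpha/(\alpha-1)>2$, so that
$$1-\frac2q=\frac{2-\alpha}{\alpha},\qquad \frac{2}{2+q}=\frac{2(\alpha-1)}{3\alpha-2}.$$
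Norms are Euclidean. The positive constants $c,C$ depend only on $\alpha$ and may change between occurrences.

## 2 Related Works

Clipping attains the optimal dimension-free nonconvex rate for fresh stochastic gradients (Zhang et al., 2020), with logarithmic dependence on the confidence level (Nguyen et al., 2023). Chen et al. (2026) use stability to bound population gradients of clipped and normalized methods on a fixed heavy-tailed dataset. Pavasovic et al. (2023) show that multi-pass SGD has approximate power-law tails, with accuracy governed by the dataset.

Other benefits of repetition are known. Multiple passes improve statistical rates in some regression problems (Pillaud-Vivien et al., 2018) and accelerate feature learning (Dandi et al., 2024). Liu et al. (2026) obtain compute savings from smaller datasets through sampling biases that change the relative update speeds of layers. Our mechanism is different: a smaller dataset contains less extreme observations.

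Our upper bound uses uniform convergence of gradients, as developed by Mei et al. (2018) and Foster et al. (2018). Our lower bounds borrow two ideas from stochastic convex optimization: nearly orthogonal directions that overfit a dataset (Feldman, 2016), and encoding past samples in the iterate (Livni, 2024; Vansover-Hager et al., 2025).

**Unclipped nonconvex SGD.** The closest work is Anonymous (2026). We take from it the reliability frontier, the stopped descent argument, and the split between short intervals of small learning rates and rare large shocks. Fatkhullin et al. (2025) and Liu (2026) also obtain the fresh-sample rate, and the former prove a lower bound for nonincreasing learning rates. These analyses use conditionally unbiased noise. Repeated samples do not provide such noise for the population risk.

## 3 High-Probability Reliability of SGD with Data Reuse

### 3.1 Problem Formulation

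Let $f(w)=\mathbb E F(w;z)$ on $\mathbb R^d$, with measurable losses differentiable in $w$. Set $\xi(w;z):=\nabla F(w;z)-\nabla f(w)$. Given i.i.d. samples $z_1,z_2,\ldots$, SGD runs
$$w^{t+1}=w^t-\gamma_t\nabla F(w^t;z_{i_t}).$$
The learning rates are deterministic. A **data schedule** is any random sequence $(i_0,\ldots,i_{T-1})$ independent of the samples. One-pass SGD takes $i_t=t+1$.

**Assumption 1** *For every $w$, $\mathbb E\xi(w;z)=0$ and $\mathbb E\|\xi(w;z)\|^\alpha\le\sigma^\alpha$.*

**Assumption 2** *The gradient of $f$ is $L$-Lipschitz, $f$ attains its minimum, and $f(w^0)-\min f\le\Delta$.*

Reuse evaluates one sample at several points, so we need a condition relating these evaluations.

**Assumption 3** *Each $\xi(\cdot;z)$ is $\Lambda$-Lipschitz. There is $a(z)\ge0$ with $\mathbb E a(z)^\alpha\le\sigma^\alpha$ such that*
$$\|\xi(w;z)\|\le a(z)+2L\|w-w^0\|\qquad\text{for all }w,z.$$

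If each loss is $L$-smooth, Assumption 3 follows from Assumption 1, with $\Lambda=2L$ and $a(z)=\|\xi(w^0;z)\|$. Additive noise has $\Lambda=0$. Much rougher losses are also allowed, since a large $\Lambda$ will cost only a logarithm.

### 3.2 High-Probability Reliability Bound

**Theorem 1 (Multi-epoch unclipped SGD)** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and let $\varepsilon>0$ satisfy*
$$1\le N:=L\Delta/\varepsilon^2\le B:=(\sigma/\varepsilon)^q .$$
*Put $\rho:=\min\{1,\Lambda N/(LB)\}$. For a sufficiently large $C$, suppose*
$$n\ge CB\Big[\delta^{-\frac1{\alpha-1}}+\rho^{2-\alpha}d\log\Big(2+\frac{\Lambda N}{L}\Big)\Big],\qquad T\ge C\,\frac{L\Delta\sigma^2\,n^{2/\alpha-1}}{\delta^{2/\alpha}\varepsilon^4}.\tag{1}$$
*Draw the $i_t$ independently and uniformly from $\{1,\ldots,n\}$, and use $\gamma_t\equiv\Delta/(T\varepsilon^2)$. Then $\mathcal E_T\le16\varepsilon^2$ with probability at least $1-\delta$.*

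Since $q>2$, the condition $1\le N\le B$ holds for all sufficiently small $\varepsilon$. For smooth losses in fixed dimension and small $\varepsilon$, or for additive noise in any dimension, it suffices to take
$$n\asymp\delta^{-\frac1{\alpha-1}}\Big(\frac\sigma\varepsilon\Big)^{q},\qquad T\asymp\frac{L\Delta}{\varepsilon^2}\,n .$$
This has the same dependence on $L,\Delta,\sigma,\varepsilon$ as the optimal clipped complexity. At $\alpha=3/2$, it replaces $\varepsilon^{-6}$ fresh-sample steps by $\varepsilon^{-5}$ steps on $\varepsilon^{-3}$ samples.

The two conditions in (1) explain the gain. The empirical variance of $n$ heavy-tailed samples can be of order $\sigma^2n^{2/\alpha-1}$, which *increases* with $n$. One-pass SGD pays for $n=T$, although about $B$ samples already estimate the gradient accurately. The largest of those samples has norm at most about $\sigma B^{1/\alpha}=\varepsilon B$. This is the level at which clipping creates a bias of order $\varepsilon$.

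## 4 Reliability Lower Bounds for Arbitrary Data Schedules

In this section $L=\Delta=\sigma=1$. An *instance* consists of a loss, a sample distribution and an initial point satisfying Assumptions 1–3. Define
$$T_\delta:=\delta^{\frac1{\alpha-1}}T,\qquad d_\delta:=\delta^{\frac1{\alpha-1}}d .$$
We assume $\delta\le2^{-12}$ and $T_\delta\ge1$. The fresh-sample rate is $T_\delta^{-1/q}$, so the second condition is the nontrivial regime of Anonymous (2026). Set
$$D:=\min\big\{\max\{1,d_\delta\},\sqrt{T_\delta}\big\},\qquad r_\star:=\Big(\frac{D^{1-2/q}}{T_\delta}\Big)^{\frac2{2+q}}.\tag{2}$$
As $d$ grows, $r_\star$ increases from $T_\delta^{-2/(2+q)}$ to $T_\delta^{-1/q}$.

**Theorem 2 (Lower bound for all learning-rate and data schedules)** *For every $d\ge1$, every $(\gamma_t)\in(0,1]^T$ and every data schedule, there is an instance on $\mathbb R^d$ with $\Lambda\le T^4/\min_t\gamma_t$ such that*
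$$\mathbb P(\mathcal E_T\ge c\,r_\star)\ge2\delta .$$
*If $D=1$, the instance uses one coordinate and has $\Lambda=0$.*

The instance depends on the law of the data schedule, but not on its realization. The next result quantifies how much repetition is needed.

**Proposition 1 (Many epochs are necessary)** *Let $(\gamma_t)\in(0,1]^T$, and suppose each sample is used at most $E$ times, where $1\le E\le T$. There is a one-dimensional instance with $\Lambda=0$ such that*
$$\mathbb P\big(\mathcal E_T\ge c\,T_\delta^{-1/q}E^{-(2-\alpha)/(2\alpha)}\big)\ge2\delta .$$

Taking $E=1$ recovers the fresh-sample lower bound with i.i.d. additive noise. Reaching order $\varepsilon^2=T_\delta^{-2/(2+q)}$ requires $E\ge c\varepsilon^{-2}$, the order of the number of epochs in Theorem 1.

The dimension-dependent part of Theorem 2 uses rough losses. Some restriction on dimension is also necessary for smooth ones.

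**Theorem 3 (Smooth losses in high dimension)** *For $d\ge T^3$, every $(\gamma_t)\in[T^{-2},1]^T$ and every data schedule, there is an instance with $\Lambda\le1$ such that*
$$\mathbb P\big(\mathcal E_T\ge c\,T_\delta^{-1/q}/\log T\big)\ge2\delta .$$

**The Reliability Frontier with Data Reuse.** Let $\mathfrak P(d,\Lambda)$ be the class of instances on $\mathbb R^d$ with parameter $\Lambda$. Define
$$\mathfrak R(T,\delta,d,\Lambda):=\inf_{\substack{(\gamma_t)\in[T^{-2},1]^T\\ \text{data schedules}}}\ \inf\Big\{r>0:\sup_{\mathfrak P(d,\Lambda)}\mathbb P(\mathcal E_T>r)\le\delta\Big\}.$$

**Corollary 1 (Reliability frontier)**

1. *For every $d\ge1$,*
$$c\,r_\star\le\mathfrak R(T,\delta,d,T^6)\le C\,r_\star\log T .$$
2. *Suppose either $\Lambda=0$, or $\Lambda\le2$ and $d_\delta\log T\le T_\delta^{(2-\alpha)^2/(3\alpha-2)}$. Then*
$$\mathfrak R(T,\delta,d,\Lambda)=\Theta\Big(\delta^{-\frac2{3\alpha-2}}\,T^{-\frac{2(\alpha-1)}{3\alpha-2}}\Big).$$

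These lower bounds concern the SGD recursion and the criterion $\mathcal E_T$. They do not restrict algorithms that select samples or learning rates after inspecting gradients.

## 5 Conclusion

For smooth losses in low dimension, repetition closes the gap in $T$ between unclipped and clipped SGD, while every schedule with a bounded number of epochs is polynomially suboptimal. Clipping keeps two advantages that no data schedule reproduces: logarithmic dependence on $1/\delta$ and a dimension-free rate.

Three questions remain open. Corollary 1(1) has a logarithmic gap. For $\Lambda=\mathcal O(L)$, we have not determined the frontier at dimensions between those of Corollary 1(2) and Theorem 3. Finally, our lower bounds cover random reshuffling, but our upper bound is proved for sampling with replacement.

# Appendices

## A Proof of Theorem 1

Write $P_n$ for the average over $z_1,\ldots,z_n$. Let $\mathcal B$ be the closed ball of radius $R:=6\Delta/\varepsilon$ around $w^0$, and set
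$$\beta:=\sup_{w\in\mathcal B}\|P_n\xi(w)\|,\qquad V:=\sup_{w\in\mathcal B}P_n\|\xi(w)\|^2 .$$
Since $\sigma\ge\varepsilon$, condition (1) gives $T\ge N$. Hence $\gamma=N/(LT)\le1/L$.

### A.1 Technical Lemmas for the Proof of Theorem 1

**Lemma 1** *With probability at least $1-\delta/2$, we have $\beta\le\varepsilon$ and $V\le C(P_na^2+B\varepsilon^2)$.*

**Lemma 2** *For any fixed dataset with $\beta\le\varepsilon$, the probability over the indices that $\mathcal E_T>16\varepsilon^2$ is at most $10L\Delta V/(T\varepsilon^4)$.*

We use two standard inequalities for i.i.d. averages.

- **von Bahr–Esseen** (vector form; Pinelis, 2022). If $\mathbb EX=0$, then $\mathbb E\|P_nX\|^\alpha\le2n^{1-\alpha}\mathbb E\|X\|^\alpha$.
- **Bernstein.** If $|X|\le H$ and $\mathbb EX^2\le v$, then $\mathbb P(P_nX-\mathbb EX>s)\le\exp(-ns^2/(2v+2Hs))$.

### A.2 Proof of Theorem 1

Put $\bar V:=P_na^2+B\varepsilon^2$. We have $B\varepsilon^2=\sigma^2B^{2/\alpha-1}\le\sigma^2n^{2/\alpha-1}$. Subadditivity of $x^{\alpha/2}$ therefore gives $\mathbb E\bar V^{\alpha/2}\le2\sigma^\alpha n^{1-\alpha/2}$. By Lemmas 1 and 2 and the inequality $\min\{1,x\}\le x^{\alpha/2}$,
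$$\mathbb P(\mathcal E_T>16\varepsilon^2)\le\frac\delta2+\mathbb E\min\Big\{1,\frac{CL\Delta\bar V}{T\varepsilon^4}\Big\}\le\frac\delta2+C\Big(\frac{L\Delta\sigma^2n^{2/\alpha-1}}{T\varepsilon^4}\Big)^{\alpha/2}.$$
The second condition in (1) makes this at most $\delta$. ∎

### A.3 Proof of Lemma 1

Set $\lambda:=24^{1/(\alpha-1)}\varepsilon B$. Then $2LR=12N\varepsilon\le\lambda$ and $\sigma^\alpha\lambda^{1-\alpha}=\varepsilon/24$. Thus $a^+:=a\mathbf 1_{\{a>\lambda\}}$ satisfies $\mathbb Ea^+\le\varepsilon/24$.

Split $\xi(w)-\xi(w^0)=\zeta^-(w)+\zeta^+(w)$ according to whether $a\le\lambda$ or $a>\lambda$. For $w\in\mathcal B$, Assumptions 1 and 3 give
$$\|\zeta^+\|\le3a^+,\qquad \|\zeta^-\|\le\min\{3\lambda,\Lambda R\}\le H:=3\rho\lambda,$$
$$\mathbb E\|\zeta^-\|^2\le H^{2-\alpha}(2\sigma)^\alpha\le v:=6\rho^{2-\alpha}\lambda\varepsilon .$$
Since $\mathbb E\zeta^-=-\mathbb E\zeta^+$,
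$$\beta\le\|P_n\xi(w^0)\|+3|P_na^+-\mathbb Ea^+|+\sup_{w\in\mathcal B}\|(P_n-\mathbb E)\zeta^-(w)\|+\frac\varepsilon4.\tag{3}$$
By the von Bahr–Esseen and Markov inequalities, each of the first two terms exceeds $\varepsilon/4$ with probability at most $C(B/n)^{\alpha-1}\le\delta/8$.

If $\Lambda=0$, then $\zeta^\pm=0$ and $V\le P_na^2$, so we are done. Otherwise take an $\varepsilon/(16\Lambda)$-net of $\mathcal B$ with at most $(1+192\Lambda N/L)^d$ points, and a $1/2$-net of the unit sphere with at most $5^d$ points. For net points $w,u$, Bernstein's inequality bounds the probability of each of the events
$$(P_n-\mathbb E)\langle u,\zeta^-(w)\rangle>\varepsilon/16,\qquad P_n\|\zeta^-(w)\|^2>2v$$
by $\exp(-cn/(\rho^{2-\alpha}B))$. For the first event we used $H\varepsilon\le v$. For the second we used $\mathbb E\|\zeta^-\|^4\le H^2v$ and $v/H^2\ge c/(\rho^\alpha B)\ge c/(\rho^{2-\alpha}B)$.

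By (1) and a union bound, none of these events occurs with probability at least $1-\delta/4$. Then $\|(P_n-\mathbb E)\zeta^-\|\le\varepsilon/8$ on the net. This function is $2\Lambda$-Lipschitz, so its supremum on $\mathcal B$ is at most $\varepsilon/4$. Now (3) gives $\beta\le\varepsilon$.

Finally, if $w'$ is a net point nearest to $w$, then $\|\xi(w)\|\le4a+\|\zeta^-(w')\|+\varepsilon$. Hence
$$V\le3(16P_na^2+2v+\varepsilon^2)\le C(P_na^2+B\varepsilon^2).\qquad∎$$

### A.4 Proof of Lemma 2

Let $\tau$ be the first time that $w^t\notin\mathcal B$ or $f(w^t)-\min f>4\Delta$, capped at $T$. Write $\xi(w^t;z_{i_t})=b_t+\eta_t$, where $b_t:=P_n\xi(w^t)$. The $\eta_t$ are martingale differences.

For $t<\tau$, we have $\|b_t\|\le\varepsilon$ and $\|\nabla f(w^t)\|^2\le2L(f(w^t)-\min f)\le8L\Delta$. The conditional second moments of $\eta_t$ and $b_t+\eta_t$ are at most $V$. Define
$$M:=\gamma\sum_{t<\tau}\langle\nabla f(w^t),\eta_t\rangle,\qquad Q:=\gamma^2\sum_{t<\tau}\|b_t+\eta_t\|^2,\qquad U:=\gamma\sum_{t<\tau}\eta_t .$$
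With $\nu:=L\gamma^2TV/\Delta=L\Delta V/(T\varepsilon^4)$, we obtain
$$\mathbb EM^2\le8\nu\Delta^2,\qquad \mathbb EQ\le\nu\Delta/L,\qquad \mathbb E\|U\|^2\le\nu\Delta/L .$$
With probability at least $1-10\nu$, therefore, $|M|\le\Delta$, $LQ\le2\Delta$ and $\|U\|\le\sqrt{\Delta/L}\le\Delta/\varepsilon$. We work on this event.

Smoothness and $\gamma\le1/L$ yield
$$f(w^{t+1})-f(w^t)\le-\frac\gamma2\|\nabla f(w^t)\|^2-\gamma(1-L\gamma)\langle\nabla f(w^t),b_t+\eta_t\rangle+\frac{L\gamma^2}2\|b_t+\eta_t\|^2 .$$
Use $|\langle\nabla f,b_t\rangle|\le\|\nabla f\|^2/4+\varepsilon^2$ and sum over $t<\tau$:
$$f(w^\tau)-\min f+\frac\gamma4\sum_{t<\tau}\|\nabla f(w^t)\|^2\le\Delta+\gamma T\varepsilon^2+|M|+\frac{LQ}2\le4\Delta.\tag{4}$$
By (4) and Cauchy–Schwarz,
$$\|w^\tau-w^0\|\le\sqrt{16\Delta\gamma T}+\gamma T\varepsilon+\|U\|\le6\Delta/\varepsilon .$$
Neither stopping condition holds at $\tau$, so $\tau=T$. Then (4) gives $\mathcal E_T\le16\Delta/(\gamma T)=16\varepsilon^2$. ∎

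## B Proofs of Theorem 2 and Proposition 1

### B.1 Technical Lemmas for the Lower Bounds

Our standing assumptions imply $T\ge2^{12}$. Each proof fixes a target $r\in[T^{-1/2},1]$ and sets $m:=\lceil Tr/8\rceil$, so that $Tr/8\le m\le Tr/4$. Lower-dimensional instances are padded with unused coordinates.

**Lemma 3** *If some $m$ consecutive learning rates sum to at most $1$, a noiseless one-dimensional instance has $\mathcal E_T\ge r/64$.*

In all the lower bounds we may therefore assume that
$$\text{every }m\text{ consecutive learning rates sum to more than }1.\tag{5}$$
For $0\le s<t<T$, define
$$\kappa_{t,s}:=\gamma_s\prod_{s<j<t}(1-\gamma_j),\qquad W_{t,i}:=\sum_{s<t:\,i_s=i}\kappa_{t,s},\qquad \omega_s:=\frac1T\sum_{\substack{s<t\le s+m\\ t<T}}\kappa_{t,s}.$$
The recursion $x^{t+1}=(1-\gamma_t)x^t+\gamma_te_t$ with $x^0=0$ has solution $x^t=\sum_{s<t}\kappa_{t,s}e_s$.

Telescoping gives $\sum_s\kappa_{t,s}\le1$. By (5), it also gives $\sum_{s=t-m}^{t-1}\kappa_{t,s}\ge1-e^{-1}$ for $t\ge m$. Writing $\omega(J):=\sum_{s\in J}\omega_s$, we conclude that
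$$\omega(\{0,\ldots,T-1\})\ge\tfrac34(1-e^{-1})>\tfrac15+\tfrac14.\tag{6}$$

**Lemma 4** *Fix $S,k>0$. Suppose that, with probability at least $1/4$, the data schedule admits sets $I_i\subseteq\{0,\ldots,T-1\}$ with*
$$\max_i|I_i|\le S,\qquad\sum_i|I_i|\le kS,\qquad\frac1T\sum_i\sum_{t\in I_i}W_{t,i}\ge\frac1{32}.$$
*Then a one-dimensional instance with $\Lambda=0$ satisfies*
$$\mathbb P\big(\mathcal E_T\ge c\,(T/S)\,\delta^{-2/\alpha}k^{-2/q}\big)\ge2\delta .$$

We will mostly use the following consequence. For a set of steps $J$, let
$$I_i(J):=\{t<T:\ s<t\le s+m\text{ for some }s\in J\text{ with }i_s=i\}.$$
These sets have total size at most $mT$, and $T^{-1}\sum_i\sum_{t\in I_i(J)}W_{t,i}\ge\omega(J)$. Suppose that, with probability at least $1/4$, some $J$ has $\omega(J)\ge1/5$ and $\max_i|I_i(J)|\le S$. Lemma 4 with $k=mT/S$ then gives an instance with
$$\mathbb P\Big(\mathcal E_T\ge c\,(T/S)^{1-2/q}(T_\delta r)^{-2/q}\Big)\ge2\delta.\tag{7}$$

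We also need to prescribe gradients at separated points. Let $\chi(v):=(1-4\|v\|^2)_+^3$. This function is $C^2$, and differentiation gives
$$\|\nabla\chi(v)\|\le\min\{12,24\|v\|\},\qquad\|v\|\|\nabla\chi(v)\|\le1,\qquad\|\nabla^2\chi(v)\|\le24 .$$
The **bump** with center $g$, width $h$ and vector $\zeta$ is
$$\Phi(w):=\chi((w-g)/h)\,\langle\zeta,w-g\rangle .$$
It is linear in $\zeta$, vanishes for $\|w-g\|\ge h/2$, and satisfies
$$\nabla\Phi(g)=\zeta,\qquad\|\nabla\Phi\|\le2\|\zeta\|,\qquad\|\nabla^2\Phi\|\le36\|\zeta\|/h.\tag{8}$$

### B.2 Proof of Theorem 2

Take $r=r_\star$. By (2), $r\in[T^{-1/2},1]$ and
$$T_\delta r=D^{1-2/q}r^{-q/2},\qquad D^{2/q}r\le1.\tag{9}$$
If $D=1$, apply (7) with all steps and $S=T$. Its threshold is $cr$, as required.

Now let $D>1$. Then $D\le d_\delta$, and in particular $d\ge2^{12}$. Set
$$p:=r^{q/2},\qquad G:=D^{2/q}Tr/4 .$$
From (9), $1/p\le T$, $G\le T/4$ and $Gp=\delta^{-1/(\alpha-1)}D/4\le(d-2)/2$.

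Call a step $s$ a *repeat* if $i_s=i_{s'}$ for some $s-G\le s'<s$. Put $\Omega_i:=T^{-1}\sum_tW_{t,i}$, so $\sum_i\Omega_i\le1$. Call an index $i$ *dominant* if $\Omega_i>p$. At least one of the following three events has probability at least $1/4$ over the data schedule.

**Case 1: the non-repeat steps have $\omega$-weight at least $1/5$.** Let $J$ consist of these steps. Two non-repeat uses of one index are more than $G$ apart, so
$$|I_i(J)|\le m(1+T/G)\le2TD^{-2/q}=:S .$$
By (9), the threshold in (7) is at least $cr$.

**Case 2: the dominant indices have total $\Omega$-weight at least $1/32$.** There are at most $1/p$ such indices. Give them $I_i=\{0,\ldots,T-1\}$ and give the others empty sets. Lemma 4 with $S=T$ and $k=1/p$ yields the threshold $c\delta^{-2/\alpha}p^{2/q}\ge cr$.

**Case 3: neither preceding event occurs.** By (6), the repeats have $\omega$-weight at least $1/4$. We construct losses that store recent samples in the iterate and recognize them when they return.

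*Construction.* Write $w=(x,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and set
$$f(w):=\frac{x^2}2+\frac{u^2}{4T},\qquad w^0:=(0,1,0),\qquad A:=\frac{\sqrt r}{4p},\qquad h:=\frac{\min_t\gamma_t}{4T^2}.$$
The deterministic values $u^t:=\prod_{s<t}(1-\gamma_s/(2T))$ lie in $[1/2,1]$ and are separated by at least $\min_t\gamma_t/(4T)$. They serve as a clock. The grid
$$\mathcal G:=h\mathbb Z\times\{u^0,\ldots,u^{T-1}\}\times h\mathbb Z^{d-2}$$
is therefore $h$-separated.

A sample $z=(b,j,\varsigma,\varsigma',U)$ has independent components. Here $b$ is Bernoulli$(p)$, $j$ is uniform on $\{1,\ldots,d-2\}$, the signs $\varsigma,\varsigma'$ are uniform, and $U$ is uniform on $[0,1)$. At $g=(x,u^t,y)\in\mathcal G$, slot $j$ stores the sign $\pi_j:=(-1)^{y_j/h}$. Put $e:=Ab\varsigma\pi_j$, and define $g^+=(x^+,u^{t+1},y^+)$ by
$$x^+:=h\Big\lfloor\frac{(1-\gamma_t)x+\gamma_te}{h}+U\Big\rfloor,\qquad y_j^+:=y_j+hb\varsigma'\mathbf 1_{\{\pi_j\ne\varsigma\}},$$
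leaving the other slots unchanged. Let
$$\zeta(g;z):=(g-g^+)/\gamma_t-\nabla f(g).$$
The signs are symmetric and $\mathbb E\lfloor v+U\rfloor=v$ for real $v$, so $\mathbb E\zeta(g;z)=0$. Also $\|\zeta(g;z)\|\le Ab+1/(2T^2)$.

Define $F(\cdot;z)$ by adding to $f$, at every $g\in\mathcal G$, the bump of width $h$ and vector $\zeta(g;z)$. The bumps do not overlap, and $\mathbb EF=f$ everywhere. By (8), the noise is bounded by $a(z):=2Ab+T^{-2}$, and
$$(\mathbb Ea^\alpha)^{1/\alpha}\le\tfrac12+T^{-2}\le1,\qquad\Lambda\le\frac{36(A+1)}h\le\frac{T^4}{\min_t\gamma_t}.$$
Thus Assumptions 1–3 hold. Each SGD update is exactly $g\mapsto g^+$.

*Bias.* Fix a data schedule in Case 3, and let $e_s$ be the value of $e$ at step $s$. A sample with $b=1$ leaves its sign $\varsigma$ in its slot. Condition on all pairs $(b_i,j_i)$. The conditional mean of $e_s$ is $A$ if $b_{i_s}=1$ and sample $i_s$ was the last to write to its slot. Otherwise it is zero, by independence of the signs.

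Hence $\mathbb Ee_s\ge0$ for all $s$. At a repeat, at most $G$ other samples have been used since the previous use of $i_s$, so
$$\mathbb Ee_s\ge Ap\Big(1-\frac{Gp}{d-2}\Big)\ge\frac{Ap}2 .$$
It follows that
$$Z:=\frac1{ApT}\sum_{t<T}\sum_{s<t}\kappa_{t,s}e_s\qquad\text{satisfies}\qquad\mathbb EZ\ge\frac18 .$$

*From the mean to a probability.* We have $Z\le\sum_i\Omega_ib_i/p=Y_1+Y_2$, where $Y_1$ collects the dominant indices. In this case $\mathbb EY_1\le1/32$, while
$$\mathbb EY_2^2\le1+\frac1p\sum_{i:\,\Omega_i\le p}\Omega_i^2\le2 .$$
Since $Z\le1/32+Y_1+Y_2\mathbf 1_{\{Z>1/32\}}$, Cauchy–Schwarz gives
$$\frac18\le\frac1{16}+\sqrt{2\,\mathbb P(Z>1/32)} .$$
Thus $\mathbb P(Z>1/32)\ge2^{-9}$. Rounding changes each $x^t$ by at most $Th$ in total. On the event $Z>1/32$,
$$\sqrt{\mathcal E_T}\ge\frac1T\sum_{t<T}x^t\ge ApZ-Th\ge\frac{\sqrt r}{128}-\frac1{4T}\ge\frac{\sqrt r}{256}.$$
Including the randomness of the schedule, this has probability at least $2^{-11}\ge2\delta$. ∎

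### B.3 Proof of Proposition 1

Take $r=T_\delta^{-1/q}E^{-(1/2-1/q)}\in[T^{-1/2},1]$. Apply (7) with all steps and $S=Em\le ETr$. Its threshold is at least
$$c\,(Er)^{-(1-2/q)}(T_\delta r)^{-2/q}=cr.\qquad∎$$

### B.4 Proof of Lemma 3

This is a variant of the first case in Anonymous (2026, Theorem 2). Let the $m$ steps begin at $t_0$, and take $f(x)=\frac12\cos x$. Each update $x\mapsto x+\frac{\gamma_t}2\sin x$ is a bijection of $\mathbb R$, so we can choose $x^0$ with $x^{t_0}=\pi/2$. During these $m$ steps, $|x^t-\pi/2|\le1/2$ and hence $f'(x^t)^2\ge1/8$. Therefore $\mathcal E_T\ge m/(8T)\ge r/64$. ∎

### B.5 Proof of Lemma 4

Put $p_0:=32\delta/k$, and let $Y>0$ have tail
$$\mathbb P(Y\ge y)=\min\{1,\ p_0/y,\ p_0/y^2\}.$$
Integrating separately over $(0,1)$ and $(1,\infty)$ gives
$$\mathbb EY^\alpha\le\frac{\alpha p_0}{(\alpha-1)(2-\alpha)}=:A_0^{-\alpha}.$$
Take $z=\pm A_0Y$ with an independent uniform sign, $F(x;z)=x^2/2-zx$ and $x^0=0$. This is an instance with $\Lambda=0$, and $x^t=\sum_iW_{t,i}z_i$.

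Fix a schedule admitting the sets $I_i$, and define
$$\eta:=\frac{\sqrt{T/S}}{64k},\qquad u_i:=\frac1\eta\Big(\frac1T\sum_tW_{t,i}^2\Big)^{1/2},\qquad v_i:=\sqrt{|I_i|/S}\le1 .$$
The hypotheses and Cauchy–Schwarz give $\sum_iu_iv_i\ge2k$ and $\sum_iv_i^2\le k$. For $u\ge0$ and $v\in[0,1]$, we have $uv\le\min\{u,u^2\}+v^2/4$. Hence $\sum_i\min\{u_i,u_i^2\}\ge k$. By independence,
$$\mathbb P(Y_iu_i\ge1\text{ for some }i)\ge1-e^{-p_0k}\ge16\delta .$$

Given the magnitudes, select such an index $i$ and condition on all other signs. By the parallelogram identity, at least one of the two signs of $z_i$ gives
$$\mathcal E_T\ge\frac{z_i^2}T\sum_tW_{t,i}^2\ge A_0^2\eta^2=c\,\frac TS\,\delta^{-2/\alpha}k^{-2/q}.$$
The total probability is at least $\frac14\cdot16\delta\cdot\frac12=2\delta$. ∎

## C Proof of Theorem 3

Use Appendix B.1 with $r=T_\delta^{-1/q}$. Set $\varepsilon:=\sqrt r$ and $M:=m\lceil170\log T\rceil$. Call a step $s$ *old* if $i_s$ was first used at a time at most $s-3M$.

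The set $J$ of other steps satisfies $|I_i(J)|\le4M$. If $\omega(J)\ge1/5$ with probability at least $1/2$, then (7) gives a threshold of at least $cr/\log T$. Otherwise, by (6), the old steps have weight at least $1/4$ with probability at least $1/2$. For this case we record the samples at a tiny scale and use negative curvature to amplify a code for the record.

**The population risk.** Let $t_k:=kM$ for $1\le k\le K:=\lfloor(T-1)/M\rfloor$, and note that $K\le1/r\le\sqrt T$. The variables are a clock $u$, a record $y\in\mathbb R^T$, and pairs $(x_k,v_k)\in\mathbb R\times\mathbb R^{T^2}$. Their total dimension is at most $T^3$.

Define $\Psi$ on $[0,\infty)$ by $\Psi(1)=0$ and $\Psi'(s)=-\frac12\min\{s,1-s\}$. Set
$$f:=\frac{u^2}{4T}+\sum_{k=1}^K\Big[\frac{x_k^2}2+\varepsilon^2\Psi(\|v_k\|/\varepsilon)\Big].$$
Initialize $u=1$ and all other variables at zero. The function is $1$-smooth, and its initial gap is $1/(4T)+Kr/8\le1$. Let $u^t$ be the clock values of Appendix B.2.

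**The losses.** A sample consists of a uniform label $\iota\in\{\pm1,\ldots,\pm T^3\}$ and an independent uniform sign $\varsigma$. A *$k$-record* $\bar y$ has its first $t_k$ entries equal to $T^{-10}$ times a label, and all remaining entries zero. Write $\iota\in\bar y$ if the label $\iota$ occurs in it.

For each $k$, assign to the $k$-records unit vectors $\theta_{\bar y}\in\mathbb R^{T^2}$ whose pairwise inner products have absolute value at most $1/2$. Such vectors exist. There are at most $(2T^3)^T\le e^{T^2/16}$ records, and by Hoeffding's inequality a pair of random normalized sign vectors fails with probability at most $2e^{-T^2/8}$.

Add the following terms to $f$.

1. For each $t$, add a bump in $(u,y_t)$ with center $(u^t,0)$, width $T^{-4}$ and vector $(0,-T^{-10}\iota/\gamma_t)$.
2. For each $k$ and each $k$-record $\bar y$, add a bump in $(u,y,v_k)$ with center $(u^{t_k},\bar y,0)$, width $T^{-10}$ and vector $(0,0,-T^{-11}\varsigma\theta_{\bar y})$.
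3. For each $k$, summing over $k$-records, add
$$-\frac{\varepsilon^2}{100}\sin\Big(\frac{x_k}\varepsilon\Big)\sum_{\bar y}\sum_{\pm}\chi\Big(\frac{v_k}\varepsilon\pm\theta_{\bar y}\Big)\big(\mathbf 1_{\{\iota\in\bar y\}}-\mathbf 1_{\{-\iota\in\bar y\}}\big).$$

All terms have mean zero. Within each of the first two families the bumps do not overlap. By (8), each of these families has gradient norm at most $2T^{-5}$ and Hessian norm at most $36/T$.

The third family is separable in $k$, and its cutoffs do not overlap for fixed $k$. Its gradient norm is at most $0.13\,\varepsilon\sqrt K\le0.13$, and its Hessian norm is at most $1/2$. Hence $\|\xi\|\le1$ and $\Lambda\le1$, so Assumptions 1–3 hold.

**The trajectory.** By induction, the clock equals $u^t$ and step $t$ writes the current label into $y_t$. The vector $v_k$ is zero until step $t_k$, which sets it to $\gamma_{t_k}T^{-11}\theta$. Here $\theta=\pm\theta_{\bar y}$ for the actual record $\bar y$.

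The segment $\{\varrho\theta:0\le\varrho\le1\}$ meets only the cutoff centered at $\theta$, because its squared distance to every other center is at least $\min_\varrho(\varrho^2-\varrho+1)=3/4$. On this segment, the gradient of that cutoff is parallel to $\theta$ and has norm at most $24\min\{\varrho,1-\varrho\}$. Thus $v_k^t=\varepsilon\varrho_t\theta$ for $t>t_k$, with $\varrho_{t_k+1}\in[T^{-13},1]$ and
$$\frac{\gamma_t}4\min\{\varrho_t,1-\varrho_t\}\le\varrho_{t+1}-\varrho_t\le\frac{3\gamma_t}4\min\{\varrho_t,1-\varrho_t\}.$$
In particular, $\varrho_t$ is nondecreasing and at most $1$. While $\varrho_t\le3/4$, it grows by a factor of at least $1+\gamma_t/12\ge e^{\gamma_t/13}$. By (5), any $M-1$ consecutive learning rates sum to at least $169\log T$. Therefore $\varrho_s\ge3/4$ for all $s\ge t_k+M$, and the cutoff is then at least $1/3$.

With probability at least $1-1/T$, the distinct samples used have distinct absolute labels. On this event, the last factor in the third family, for the actual record, is $1$ if the current sample was used before $t_k$ and $0$ otherwise. Hence
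$$x_k^{s+1}=(1-\gamma_s)x_k^s+\gamma_se_{k,s},\qquad0\le e_{k,s}\le\varepsilon/100,$$
where nonnegativity uses $|x_k^s|\le\varepsilon/100$. Moreover, $e_{k,s}\ge\varepsilon/600$ if $s\ge t_k+M$ and $i_s$ was used before $t_k$.

Given $t$, choose $k=\lfloor t/M\rfloor-2$. If $[t-m,t)$ contains an old step, then $k\ge1$, and every old step in that interval meets both conditions. Since $\|\nabla f(w^t)\|\ge x_k^t=\sum_{s<t}\kappa_{t,s}e_{k,s}$,
$$\sqrt{\mathcal E_T}\ge\frac1T\sum_{t<T}\|\nabla f(w^t)\|\ge\frac\varepsilon{600}\,\omega(\text{old steps}).$$
The right side is at least $\sqrt r/2400$ with total probability at least $\frac12(1-1/T)\ge2\delta$. ∎

## D Proof of Corollary 1

Theorem 2 gives the lower bound in part 1, since $T^4/\min_t\gamma_t\le T^6$. Its case $d=1$, padded with unused coordinates, gives the lower bound in part 2.

For the upper bounds we use two schedules. First, Theorem 1 of Anonymous (2026), specialized to $L=\Delta=\sigma=1$, shows that one-pass SGD with $\gamma=2^{-5}(\delta/T)^{1/\alpha}$ satisfies
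$$\mathbb P\big(\mathcal E_T\le192\,T_\delta^{-1/q}\big)\ge1-\delta.\tag{10}$$
This learning rate lies in $[T^{-2},1]$ because $T_\delta\ge1$.

Second, let $\varepsilon\le1$ and choose the smallest $n$ allowed by our Theorem 1. Its learning rate lies in $[1/T,1]$, and it gives $\mathfrak R\le16\varepsilon^2$, provided
$$T_\delta\ge C\varepsilon^{-2-q}\Big[1+\min\{1,\Lambda\varepsilon^{q-2}\}^{2-\alpha}\,d_\delta\log(2+\Lambda\varepsilon^{-2})\Big]^{1-2/q}.\tag{11}$$
Below, $C_1$ is a sufficiently large constant depending only on $\alpha$. If the chosen $\varepsilon$ exceeds $1$, then (10) already gives $\mathfrak R\le192\varepsilon^2$.

For part 1, (10) suffices when $d_\delta\ge\sqrt{T_\delta}$. Otherwise take $\varepsilon^2=C_1r_\star\log T$. The bracket in (11) is at most $CD\log T$, so (11) follows from $T_\delta=r_\star^{-1-q/2}D^{1-2/q}$.

For part 2, take $\varepsilon^2=C_1T_\delta^{-2/(2+q)}$. The bracket equals $1$ if $\Lambda=0$. Under the other hypothesis it is at most $CC_1^{q/2}$, because
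$$\frac{(q-2)(2-\alpha)}{2+q}=\frac{(2-\alpha)^2}{3\alpha-2}.$$
In both cases the right side of (11) is at most $CT_\delta/C_1\le T_\delta$. ∎
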